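# A Short Proof of Asymptotic Normality for Maximum Likelihood Variance Estimation in High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dicker & Erdogdu (2016) showed that the random-effects maximum likelihood estimator (MLE) of the residual variance and the signal-to-noise ratio is consistent and asymptotically normal in a fixed-effects model with Gaussian design, when $p/n\to\rho\in(0,\infty)\setminus\{1\}$. We give a short, self-contained proof. The first-order condition for a maximum yields a quadratic inequality for a monotone sequence, and the strong law of large numbers forces every such sequence to be small. This controls the whole unbounded parameter space at once. The score is then approximated by a sum of independent vectors. The proof needs no concentration inequality or special limit theorem for quadratic forms, and no bound on extreme eigenvalues. It also covers $\rho=1$, and shows that the likelihood has only one local maximum with probability tending to one.

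## 1 INTRODUCTION

The residual variance and the signal-to-noise ratio of a linear model are often estimated by treating the regression coefficients as independent Gaussian variables and maximizing the resulting likelihood. Dicker & Erdogdu (2016, Theorems 1–2) proved that this procedure remains valid for *fixed* coefficients when the design is Gaussian, and they identified its asymptotic covariance.

A proof has to overcome two difficulties:

(i) The log-likelihood is not concave and the parameter space is unbounded, so distant maxima must be excluded.

(ii) The coordinates of the response in the eigenbasis of $XX^\top$ are dependent, and the dependence changes the limiting covariance.

Our main contribution concerns (i), which we settle with a one-line identity and an elementary lemma on monotone sequences. For (ii), expanding a single scalar reduces the problem to Lyapunov's central limit theorem. Apart from textbook probability, the only result we quote is the Marčenko–Pastur law.

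### 1.1 Related Work

The original proof rests on two results of a companion paper (Dicker & Erdogdu, 2017). Consistency comes from its Proposition 2, which compares the profile likelihood with a population version through a uniform Hanson–Wright inequality, proved by chaining. That bound involves the largest and the smallest nonzero eigenvalue of $XX^\top$, and it treats singular and nonsingular $XX^\top$ separately; this is why $\rho=1$ is excluded. Normality comes from its Theorem 2, a multivariate normal approximation for quadratic forms, proved by Stein's method. We use neither result.

Other treatments restrict difficulty (i) in some way. For sparse random effects, Bonnet et al. (2015) maximize over a compact range of signal-to-noise ratios, and Jiang et al. (2016) show that some root of the likelihood equations is consistent. Hu & Li (2022) allow fixed effects, non-Gaussian designs, heteroscedastic noise and every $\rho$. They prove that some root is consistent and that its signal-to-noise coordinate is asymptotically normal. Wang & Lin (2026) prove consistency for a broader class of estimating equations, assuming upper and lower bounds on the nonzero eigenvalues. Here we treat the unrestricted global maximizer and the joint law of its coordinates.

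Several of our ingredients are borrowed. The random rotation of $\boldsymbol\beta$, its representation as a normalized Gaussian vector, and the idea of expanding the normalizing factor are due to Dicker & Erdogdu (2016). Diagonalizing the likelihood is standard (e.g. Bonnet et al., 2015). Deducing consistency from a "basic inequality" is a familiar method in M-estimation (van de Geer, 2000). Monotonicity of spectral weights was used by Li (1986) and Kneip (1994) to obtain bounds that are uniform in a smoothing parameter. To our knowledge, the use of (12) and Lemma 1 below for this likelihood is new.

### 1.2 Overview of the Paper

Section 2 sets out the model and the limiting matrices. Section 3 puts the likelihood in diagonal form. The two theorems are stated and proved in Section 4. Section 5 evaluates the covariance at $\rho=1$, and Section 6 comments on the scope of the argument.

## 2 PRELIMINARIES

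We observe an $n\times p$ matrix $X=(x_{ij})$ and a vector $\mathbf y\in\mathbb R^n$ with

$$
\mathbf y=X\boldsymbol\beta+\boldsymbol\epsilon,\qquad x_{ij}\sim N(0,1),\quad \epsilon_i\sim N(0,\sigma_0^2). \tag{1}
$$

All $x_{ij}$ and $\epsilon_i$ are independent, and $\boldsymbol\beta$ is non-random. Put $\tau_0^2=\|\boldsymbol\beta\|^2$, $\eta_0^2=\tau_0^2/\sigma_0^2$ and $\boldsymbol\theta_0=(\sigma_0^2,\eta_0^2)$. These parameters may depend on $n$. We assume that, as $n\to\infty$,

$$
p/n\to\rho\in(0,\infty),\qquad \sigma_0^2,\eta_0^2\in\mathcal K, \tag{2}
$$

for a fixed compact set $\mathcal K\subseteq(0,\infty)$.

The MLE $\hat{\boldsymbol\theta}=(\hat\sigma^2,\hat\eta^2)$ maximizes

$$
\ell(\sigma^2,\eta^2)=-\frac12\log\sigma^2-\frac1{2n}\log\det\Big(\frac{\eta^2}{p}XX^\top+I\Big)-\frac1{2\sigma^2n}\mathbf y^\top\Big(\frac{\eta^2}{p}XX^\top+I\Big)^{-1}\mathbf y
$$

over $\sigma^2>0$, $\eta^2\ge0$. Ties are broken by any measurable rule depending on $\ell$. If there is no maximizer, $\hat{\boldsymbol\theta}$ is given a fixed arbitrary value.

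Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $p^{-1}XX^\top$, and define

$$
s_i=\frac{\lambda_i}{1+\eta_0^2\lambda_i},\qquad t_i=\eta_0^2s_i,\qquad \mathbf a_i=\begin{pmatrix}\sigma_0^{-2}\\ s_i\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}0\\1\end{pmatrix}.
$$

The sequence $s_i$ is nonincreasing, $0\le t_i<1$, and $t_i=0$ for $i>p$. Moreover $\|\mathbf a_i\|\le A$ for a constant $A$ depending only on $\mathcal K$. In this notation, the matrices in Theorem 2 of Dicker & Erdogdu (2016) are

$$
\mathcal I_N=\frac1{2n}\sum_{i=1}^n\mathbf a_i\mathbf a_i^\top,\qquad \mathcal J^{-1}=\mathcal I_N^{-1}-\frac{2\eta_0^4}{p/n}\,\mathbf e\mathbf e^\top. \tag{3}
$$

We use the following form of the Marčenko–Pastur law (Marčenko & Pastur, 1967; Bai & Silverstein, 2010, Ch. 3). Under (1)–(2), the empirical distribution of the $\lambda_i$ converges weakly, in probability, to a non-random law $F_\rho$. This law has mass $\max\{1-\rho,0\}$ at $0$ and is otherwise absolutely continuous.

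To prove a limit statement, it suffices to show that every subsequence has a further subsequence along which it holds. We may therefore assume that $\boldsymbol\theta_0\to(\sigma_*^2,\eta_*^2)\in\mathcal K^2$. The function $\lambda/(1+\eta^2\lambda)$ is bounded and continuous in $\lambda\geq0$, and Lipschitz in $\eta^2\in\mathcal K$ uniformly in $\lambda$. Hence, with $s(\lambda)=\lambda/(1+\eta_*^2\lambda)$ and $\mathbf a(\lambda)=(\sigma_*^{-2},s(\lambda))^\top$,

$$
\mathcal I_N\to\mathcal I_*=\frac12\int\mathbf a\mathbf a^\top dF_\rho \tag{4}
$$

in probability. Passing to a further subsequence, we may assume that (4) holds almost surely.

The matrix $\mathcal I_*$ is positive definite, because $s$ is not constant under $F_\rho$. Thus

$$
\mathcal J^{-1}\to\Psi=\mathcal I_*^{-1}-\frac{2\eta_*^4}{\rho}\,\mathbf e\mathbf e^\top. \tag{5}
$$

The matrix $\Psi$ is also positive definite. Indeed, the eigenvalues of $\mathcal I_*^{1/2}\Psi\mathcal I_*^{1/2}$ are $1$ and

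$$
1-\frac1\rho\int(\eta_*^2s)^2\,dF_\rho\;>\;1-\frac{F_\rho\{(0,\infty)\}}{\rho}\;\ge\;0 .
$$

## 3 COUPLING AND DIAGONALIZATION

For an orthogonal $p\times p$ matrix $Q$, the matrix $XQ$ has the same law as $X$, and $(XQ)(XQ)^\top=XX^\top$. So the law of $(\mathbf y,XX^\top)$ depends on $\boldsymbol\beta$ only through $\|\boldsymbol\beta\|$. Both $\ell$ and $\mathcal J$ are determined by this pair. We may therefore replace $\boldsymbol\beta$ by $\tau_0\mathbf z'/\|\mathbf z'\|$, where $\mathbf z'\sim N(0,I_p)$ is independent of $(X,\boldsymbol\epsilon)$.

Having made this replacement, *we condition on a sequence of designs satisfying* (4). The conditional limits proved below give the unconditional ones by dominated convergence.

Take a singular value decomposition $p^{-1/2}X=UDV^\top$, with $U$ and $V$ orthogonal. Then $\mathbf z=V^\top\mathbf z'$ and $\boldsymbol\xi=U^\top\boldsymbol\epsilon/\sigma_0$ are independent standard Gaussian vectors. If $p<n$, let $z_{p+1},\dots,z_n$ be further independent $N(0,1)$ variables. Define

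$$
g_i=\sqrt{t_i}\,z_i+\sqrt{1-t_i}\,\xi_i,\qquad \delta=\Big(\frac1p\sum_{j=1}^pz_j^2\Big)^{-1/2}-1 .
$$

The pairs $(z_i,g_i)$ are independent, and each is bivariate standard normal with correlation $\sqrt{t_i}$. The standardized squared coordinates of the response are

$$
w_i=\frac{(U^\top\mathbf y)_i^2}{\sigma_0^2(1+\eta_0^2\lambda_i)}=\big(g_i+\delta\sqrt{t_i}\,z_i\big)^2, \tag{6}
$$

and they are almost surely positive. Expanding $x^{-1/2}$ at $x=1$ gives

$$
2\delta=-\frac1p\sum_{j=1}^p(z_j^2-1)+O_P(n^{-1})=O_P(n^{-1/2}). \tag{7}
$$

A union bound gives $\max_{i\le n}(z_i^2+g_i^2)=O_P(\log n)$, so

$$
\Delta_n=\max_{i\le n}|w_i-g_i^2|=o_P(1). \tag{8}
$$

Next we choose coordinates in which the fitted variances are affine. Write $\tau^2=\sigma^2\eta^2$ and

$$
\mathbf h=\Big(\sigma^2-\sigma_0^2,\ \frac{\tau^2-\eta_0^2\sigma^2}{\sigma_0^2}\Big)^{\!\top},\qquad\text{so that}\qquad \boldsymbol\theta-\boldsymbol\theta_0=\Big(h_1,\ \frac{\sigma_0^2\,h_2}{\sigma_0^2+h_1}\Big). \tag{9}
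$$

Up to an additive constant, $-\ell$ equals

$$
L(\mathbf h)=\frac1{2n}\sum_{i=1}^n\Big(\log v_i+\frac{w_i}{v_i}\Big),\qquad v_i=\frac{\sigma^2+\tau^2\lambda_i}{\sigma_0^2(1+\eta_0^2\lambda_i)}=1+\mathbf a_i^\top\mathbf h . \tag{10}
$$

Its derivatives are

$$
\nabla L(\mathbf h)=\frac1{2n}\sum_{i=1}^n\frac{v_i-w_i}{v_i^2}\,\mathbf a_i,\qquad \nabla^2L(\mathbf h)=\frac1{2n}\sum_{i=1}^n\frac{2w_i-v_i}{v_i^3}\,\mathbf a_i\mathbf a_i^\top. \tag{11}
$$

We consider $L$ on the convex set $\mathcal H$ of all $\mathbf h$ for which $\sigma^2,\tau^2\ge0$ and every $v_i>0$. The original parameter space is the part of $\mathcal H$ where $\sigma^2>0$; any other points correspond to $\eta^2=\infty$. The set $\mathcal H$ contains a ball about $\mathbf 0$, of radius depending only on $\mathcal K$, on which $\sigma^2,\tau^2>0$.

## 4 ASYMPTOTIC PROPERTIES

### 4.1 Consistency

At a local minimizer of $L$, moving towards $\mathbf 0$ cannot decrease $L$ to first order. Hence all local minimizers, including those on the boundary, belong to

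$$
\mathcal B_n=\{\mathbf h\in\mathcal H:\ \mathbf h^\top\nabla L(\mathbf h)\le0\}.
$$

Put $d_i=1-1/v_i$. Since $\mathbf a_i^\top\mathbf h=v_i-1$ and

$$
\frac{(v_i-1)(v_i-w_i)}{v_i^2}=w_id_i^2-(w_i-1)d_i,
$$

the condition $\mathbf h\in\mathcal B_n$ reads

$$
\sum_{i=1}^nw_id_i^2\le\sum_{i=1}^n(w_i-1)d_i. \tag{12}
$$

For every $\mathbf h\in\mathcal H$, the sequence $d_1,\dots,d_n$ is *monotone*, because $v_i$ is a positive affine function of $s_i$. The next lemma uses nothing else about it.

**Lemma 1.** *The supremum of $\|\mathbf d\|^2/n$ over all monotone $\mathbf d\in\mathbb R^n$ satisfying (12) tends to $0$ in probability.*

*Proof.* Extend $g_1,\dots,g_n$ to an infinite iid sequence. Let $M_k=k^{-1}\sum_{i\le k}g_i^2$, and put

$$
\kappa=\inf_{k\ge1}M_k,\qquad \alpha_i=\sup_{k\ge i}|M_k-1|,\qquad \gamma_n=\Big(\frac1n\sum_{i=1}^n\alpha_i^2\Big)^{1/2}.
$$

By the strong law of large numbers, $\kappa>0$ and $\alpha_i\downarrow0$ almost surely. The law of the infinite sequence does not depend on $n$, so $1/\kappa=O_P(1)$ and $\gamma_n=o_P(1)$. For every $k$,

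$$
\sum_{i\le k}g_i^2\ge\kappa k,\qquad \Big|\sum_{i\le k}(g_i^2-1)\Big|\le k\alpha_k\le\sum_{i\le k}\alpha_i .
$$

If $f_1\ge\dots\ge f_n\ge0$, then $(f_i)$ and $(f_i^2)$ are nonnegative combinations of indicators of initial segments $\{1,\dots,k\}$. Taking the corresponding combinations of the last display gives

$$
\sum_ig_i^2f_i^2\ge\kappa\|\mathbf f\|^2,\qquad \Big|\sum_i(g_i^2-1)f_i\Big|\le\sum_i\alpha_if_i\le\gamma_n\sqrt n\,\|\mathbf f\| .
$$

Starting instead from $g_n,\dots,g_1$, we get the same bounds for nonnegative nondecreasing $\mathbf f$, with a pair $(\kappa',\gamma_n')$ distributed as $(\kappa,\gamma_n)$.

The positive and negative parts of a monotone $\mathbf d$ have disjoint supports. One is nonincreasing and the other is nondecreasing. Apply the bounds to these two parts, and use (8) to replace $g_i^2$ by $w_i$. If $\mathbf d$ satisfies (12), then

$$
\{\min(\kappa,\kappa')-\Delta_n\}\|\mathbf d\|^2\le\sum_iw_id_i^2\le\sum_i(w_i-1)d_i\le(\gamma_n+\gamma_n'+\Delta_n)\sqrt n\,\|\mathbf d\| .
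$$

The lemma follows, since $1/\min(\kappa,\kappa')=O_P(1)$, while $\gamma_n$, $\gamma'_n$ and $\Delta_n$ are $o_P(1)$. ∎

**Theorem 1.** *Assume (1)–(2). Then $\ell$ attains its maximum with probability tending to one, and $\hat{\boldsymbol\theta}-\boldsymbol\theta_0\to0$ in probability.*

*Proof.* For $\mathbf h\in\mathcal H$ we have $\mathbf a_i^\top\mathbf h=v_id_i$ and $0<v_i\le1+A\|\mathbf h\|$. Therefore

$$
2\,\mathbf h^\top\mathcal I_N\mathbf h=\frac1n\sum_iv_i^2d_i^2\le(1+A\|\mathbf h\|)^2\,\frac{\|\mathbf d\|^2}{n}.
$$

By (4) and Lemma 1, $\|\mathbf h\|/(1+A\|\mathbf h\|)=o_P(1)$ uniformly on $\mathcal B_n$. Consequently

$$
r_n=\sup_{\mathbf h\in\mathcal B_n}\|\mathbf h\|=o_P(1). \tag{13}
$$

Each function $v\mapsto\log v+w_i/v$ is bounded below and tends to $\infty$ as $v\to0$ or $v\to\infty$. For large $n$, the affine map $\mathbf h\mapsto(v_1,\dots,v_n)$ is injective, since $\mathcal I_N$ is positive definite. So $L$ has compact sublevel sets in $\mathcal H$ and attains its minimum.

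All minimizers lie in $\mathcal B_n$. By (13), with probability tending to one they all have $\sigma^2,\tau^2>0$, and they then correspond exactly to the maximizers of $\ell$. Consistency now follows from (9) and (13). ∎

### 4.2 Asymptotic Normality

The $w_i$ are dependent only through the scalar $\delta$. By (7), this scalar is itself an average of independent terms to first order, so its effect can be absorbed into the summands of the score.

**Lemma 2.** *We have $-\sqrt n\,\nabla L(\mathbf 0)\to N(0,\mathcal I_*\Psi\mathcal I_*)$ in distribution.*

*Proof.* Let $\mathbf m=n^{-1}\sum_it_i\mathbf a_i$. Since $t_i=\eta_0^2\mathbf a_i^\top\mathbf e$, we have $\mathbf m=2\eta_0^2\mathcal I_N\mathbf e$. Chebyshev's inequality gives

$$
\frac1n\sum_{i=1}^n\sqrt{t_i}\,z_ig_i\,\mathbf a_i=\mathbf m+o_P(1).
$$

Expand the square in (6) and substitute (7). The terms in $\delta^2$ contribute $O_P(n^{-1/2})$, and we obtain

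$$
-2\sqrt n\,\nabla L(\mathbf 0)=\frac1{\sqrt n}\sum_{i=1}^n(w_i-1)\mathbf a_i=\frac1{\sqrt n}\sum_{i=1}^{\max(n,p)}\boldsymbol\zeta_i+o_P(1),
$$

where

$$
\boldsymbol\zeta_i=1_{\{i\le n\}}\,(g_i^2-1)\,\mathbf a_i-1_{\{i\le p\}}\,\frac np\,(z_i^2-1)\,\mathbf m . \tag{14}
$$

The $\boldsymbol\zeta_i$ are independent and centered, with uniformly bounded fourth moments. We have $\operatorname{Var}(g_i^2)=\operatorname{Var}(z_i^2)=2$ and $\operatorname{Cov}(g_i^2,z_i^2)=2t_i$. Since $t_i=0$ for $i>p$,

$$
\begin{aligned}
\frac1n\sum_i\operatorname{Cov}(\boldsymbol\zeta_i)&=4\mathcal I_N-\frac{4n}p\,\mathbf m\mathbf m^\top+\frac{2n}p\,\mathbf m\mathbf m^\top\\
&=4\,\mathcal I_N\Big(\mathcal I_N^{-1}-\frac{2\eta_0^4}{p/n}\,\mathbf e\mathbf e^\top\Big)\mathcal I_N\;\to\;4\,\mathcal I_*\Psi\mathcal I_* .
\end{aligned}
$$

Lyapunov's central limit theorem completes the proof. ∎

**Theorem 2.** *Assume (1)–(2), and let $\mathcal J$ be given by (3). With probability tending to one, $\mathcal J$ is positive definite and $\hat{\boldsymbol\theta}$ is the only local maximizer of $\ell$. Moreover,*

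$$
n^{1/2}\mathcal J^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)\to N(0,I)\quad\text{in distribution.}
$$

*Proof.* By (4), (8), (11) and Chebyshev's inequality,

$$
\nabla^2L(\mathbf 0)=\mathcal I_N+\frac1n\sum_i(w_i-1)\mathbf a_i\mathbf a_i^\top=\mathcal I_*+o_P(1).
$$

If $\|\mathbf h\|\le1/(2A)$, then every $v_i$ lies in $[1/2,3/2]$. For such $\mathbf h$, (11) gives

$$
\|\nabla^2L(\mathbf h)-\nabla^2L(\mathbf 0)\|\le C\|\mathbf h\|\cdot\frac1n\sum_i(1+w_i),
$$

where $C$ depends only on $A$ and the average is $O_P(1)$. By (13), it follows that $\nabla^2L=\mathcal I_*+o_P(1)$ uniformly on the ball $\|\mathbf h\|\le r_n$. This ball contains all local minimizers. With probability tending to one, it lies in the interior of $\mathcal H$ and $L$ is strictly convex on it. In that event the local minimizer $\hat{\mathbf h}$ is unique, and

$$
\mathbf 0=\nabla L(\hat{\mathbf h})=\nabla L(\mathbf 0)+\Big\{\int_0^1\nabla^2L(u\hat{\mathbf h})\,du\Big\}\hat{\mathbf h}=\nabla L(\mathbf 0)+\{\mathcal I_*+o_P(1)\}\hat{\mathbf h}.
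$$

Lemma 2 now gives $\sqrt n\,\hat{\mathbf h}\to N(0,\Psi)$. By (9) and Slutsky's lemma, $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)$ has the same limit. Finally, $\Psi$ is positive definite, so (5) shows that $\mathcal J$ is eventually positive definite and that $\mathcal J^{1/2}\to\Psi^{-1/2}$. ∎

### 4.3 Gaussian Random Effects

The model with $\boldsymbol\beta\sim N\{0,(\tau_0^2/p)I\}$ is obtained by setting $\delta=0$ in (6). The same proof applies with the second term of (14) removed, and it gives the classical covariance $\mathcal I_*^{-1}$. The rank-one correction in (3) thus removes the fluctuation of $\|\boldsymbol\beta\|^2$, which is absent when the effects are fixed.

## 5 THE MARČENKO–PASTUR FORMULAS AT $\rho=1$

Dicker & Erdogdu (2016, Figure 2) conjectured that their asymptotic variances remain valid at $\rho=1$. Theorem 2 confirms this, and the covariance takes a simple form there.

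Fix $\boldsymbol\theta_0$, and put $q=(1+4\eta_0^2)^{1/2}$ and $t(\lambda)=\eta_0^2\lambda/(1+\eta_0^2\lambda)$. The Stieltjes transform of $F_1$ is

$$
\int\frac{dF_1(\lambda)}{\lambda+x}=\frac{(1+4/x)^{1/2}-1}{2},\qquad x>0
$$

(Bai & Silverstein, 2010, Ch. 3). Evaluating it and its derivative at $x=\eta_0^{-2}$ gives $\int(1-t)\,dF_1=2/(q+1)$ and $\int(1-t)^2\,dF_1=1/q$. So $t$ has mean $\mu=(q-1)/(q+1)$ and variance $\mu^2/q$ under $F_1$. Substituting in (4)–(5) gives

$$
\Psi=\begin{pmatrix}2\sigma_0^4(q+1)&-\tfrac12\sigma_0^2\,q(q+1)^2\\[2pt]-\tfrac12\sigma_0^2\,q(q+1)^2&\tfrac18\,q(q+1)^4-2\eta_0^4\end{pmatrix}.
$$

The lower-right entry agrees with the variance that Hu & Li (2022) obtain for a consistent root.

## 6 DISCUSSION

The proof never compares the likelihood with its expectation over the whole parameter space. In such a comparison, small eigenvalues cause trouble as $\eta^2\to\infty$. Inequality (12) avoids this because Lemma 1 holds for all monotone sequences, however large their entries.

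Gaussianity of $X$ was used only for orthogonal invariance and for the limiting spectrum. Theorems 1–2 therefore hold for any design, independent of $\boldsymbol\epsilon$, that has the following two properties:

(i) Its law is invariant under $X\mapsto XQ$ for orthogonal $Q$.

(ii) The empirical spectral distribution of $p^{-1}XX^\top$ converges weakly, in probability, to a non-random law $F$ that is not a point mass.

The bound $F\{(0,\infty)\}\le\rho$ needed in Section 2 is then automatic, because $X$ has rank at most $p$.

The argument is asymptotic and relies on this invariance. It does not give the finite-sample bounds of Dicker & Erdogdu (2017), or the results of Hu & Li (2022) for designs that are not invariant.

## References

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2nd edition, 2010.

Bonnet, A., Gassiat, E., and Lévy-Leduc, C. Heritability estimation in high dimensional sparse linear mixed models. *Electron. J. Stat.*, 9:2099–2129, 2015. arXiv:1404.3397.

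Dicker, L. H. and Erdogdu, M. A. Maximum likelihood for variance estimation in high-dimensional linear models. *Proc. AISTATS*, PMLR 51:159–167, 2016.

Dicker, L. H. and Erdogdu, M. A. Flexible results for quadratic forms with applications to variance components estimation. *Ann. Stat.*, 45:386–414, 2017. Results are numbered as in arXiv:1509.04388.

Hu, X. and Li, X. Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios. arXiv:2202.06400, 2022.

Jiang, J., Li, C., Paul, D., Yang, C., and Zhao, H. On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Stat.*, 44:2127–2160, 2016. arXiv:1404.2355.

Kneip, A. Ordered linear smoothers. *Ann. Stat.*, 22:835–866, 1994.

Li, K.-C. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Stat.*, 14:1101–1112, 1986.

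Marčenko, V. A. and Pastur, L. A. Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sb.*, 1:457–483, 1967.

van de Geer, S. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

Wang, J. and Lin, X. Heritability estimation using genetic similarity representation. arXiv:2609.06392, 2026.
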